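# Upper Envelopes of Densities and Converses to Wald's Consistency Theorem

Claude

*Autonomous unpublished manuscript*

Consistency of maximum likelihood is usually derived from two conditions on a single observation: upper semicontinuity of the likelihood, and logarithmic integrability of its supremum over small balls. We determine senses in which these conditions are necessary. The model is dominated, identifiable and continuous in measure on a Polish parameter set. Suprema of densities are lattice suprema, and consistency refers to all estimators whose likelihood is at least $e^{-o(n)}$ times that of the truth. If the Kullback–Leibler divergences from the truth are finite, consistency at one point forces countable covers of Wald's type. Such covers exist exactly when some penalty and some version of the likelihood yield consistency at that point. If the divergence is finite and separately continuous, consistency at all points forces upper semicontinuity on a dense $G_\delta$ set, and everywhere in transitive transformation models. For bounded densities with integrable logarithms on a finite measure space, and for any prior, some fixed penalty and some version yield consistency almost everywhere if and only if the strict sublevel sets of the likelihood are countable unions of measurable rectangles up to null sets. The method also shows that every $L^1$-separable Glivenko–Cantelli class with an integrable envelope is covered by countably many $\varepsilon$-brackets.

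*AMS subject classifications.* Primary 62F12, 60F15. Secondary 28A20, 28A35, 54E52.
*Key words and phrases:* Maximum likelihood, consistency, control measure, upper envelope, upper information function, Baire category, penalized likelihood, bracketing.

## 1. Upper envelopes of densities

Let $(S,\mathcal A,\mu)$ be a $\sigma$-finite measure space, let $(\Theta,d)$ be a Polish space, and let $(\pi_\theta\mid\theta\in\Theta)$ be distinct probability measures with jointly measurable $\mu$-densities $f(s,\theta)$. As control measure we fix a probability measure $\nu$ equivalent to $\mu$. We suppose that $\theta\mapsto f(\cdot,\theta)$ is continuous in $\nu$-measure. By Scheffé's lemma this is continuity for the Hellinger distance
$$\rho(\theta,\theta')=\big\|\sqrt{f(\cdot,\theta)}-\sqrt{f(\cdot,\theta')}\big\|_{L^2(\mu)} .$$
Continuity can always be achieved by refining the Polish topology without changing the Borel sets, see [11] (13.11). A *version* is a jointly measurable function with values in $[0,\infty]$ which, for each $\theta$, equals $f(\cdot,\theta)$ a.e. We use the convention $0\cdot\infty=0$. Open balls are denoted by $b(\theta,r)$, and the Kullback–Leibler divergence by $KL(\theta_0,\theta)$. It is lower semicontinuous and satisfies $KL\ge\rho^2$.

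Given $\theta_0$, put $f_0=f(\cdot,\theta_0)$, let $X_1,X_2,\dots$ be independent with law $\pi_{\theta_0}$, and write
$$L_n(\theta)=\prod_{i=1}^n\frac{f(X_i,\theta)}{f_0(X_i)},\qquad L_n(V)=\sup_{\theta\in V}L_n(\theta),\qquad J(g)=\int\log\frac g{f_0}\,d\pi_{\theta_0}.$$
A submodel $B\subset\Theta$ is *consistent at* $\theta_0$ if for every $\varepsilon>0$:
$$\limsup_{n\to\infty}\frac1n\log\sup\{L_n(\theta)\mid\theta\in B,\ \rho(\theta,\theta_0)\ge\varepsilon\}<0\quad\text{a.s.}\tag{1}$$
Then every sequence $\hat\theta_n\in B$ with $L_n(\hat\theta_n)\ge e^{-o(n)}$ converges to $\theta_0$ for $\rho$, and also for $d$ if $B$ is compact. This is what Wald's proof [23] delivers, and it is the likelihood ratio form of the notion used in [8] and [15]. The model is *consistent with penalty* $p:\Theta\to[0,\infty]$ if (1) holds for $B=\Theta$ with $e^{-p(\theta)}L_n(\theta)$ in place of $L_n(\theta)$. The penalty depends neither on $n$ nor on the data.

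For $V\subset\Theta$ let $f_V$ be the lattice supremum of $\{f(\cdot,\theta)\mid\theta\in V\}$, that is, the a.e. smallest measurable function exceeding each member a.e. By continuity in measure, $f_V$ equals a.e. the pointwise supremum over any countable dense subset of $V$. Necessary conditions have to be stated in these terms. For instance, doubling a normal location density whenever $s-\theta$ is rational doubles its pointwise supremum over every ball, but a.s. changes the likelihood by a factor of at most two.

Let $T\subset\Theta$ be closed. Fix a countable base $\mathcal V$ of $T$ and representatives $f_V$ for $V\in\mathcal V$. The *upper envelope* on $T$ is:
$$\bar f_T(s,\theta)=\inf\{f_V(s)\mid\theta\in V\in\mathcal V\}.\tag{2}$$
It is jointly measurable, and upper semicontinuous in $\theta$ for every $s$. For each $\theta\in T$ we have $f_{T\cap b(\theta,r)}\downarrow\bar f_T(\cdot,\theta)\ge f(\cdot,\theta)$ a.e. along $r\downarrow0$. We write $\bar f=\bar f_\Theta$. A version is *reduced on* $T$ if it is at most $\bar f_T$ everywhere on $S\times T$. Taking the minimum with $\bar f_T$ produces such a version. The two classical conditions are:
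$$\bar f_T(\cdot,\theta)=f(\cdot,\theta)\quad\text{a.e.}\tag{3}$$
$$\int\log^+(f_V/f_0)\,d\pi_{\theta_0}<\infty .\tag{4}$$
Condition (3) is *upper semicontinuity* of $T$ at $\theta$. A set $V$ satisfying (4) is called *dominated under* $\theta_0$, or simply dominated.

Wald's argument runs as follows. Suppose that the version is reduced on $T$, and that every point of a compact set $F\subset T$ has a dominated neighbourhood in $T$. If $\theta\in F$ and $J(\bar f_T(\cdot,\theta))<c$, monotone convergence gives a dominated $V\in\mathcal V$ containing $\theta$ with $J(f_V)<c$. A finite subcover and the law of large numbers show that a.s. every $L_n(F)$ is finite and:
$$\limsup_{n\to\infty}\frac1n\log L_n(F)\le\sup_{\theta\in F}J(\bar f_T(\cdot,\theta)).\tag{5}$$
Under (3) the right side equals $-\inf_FKL(\theta_0,\cdot)$, which gives (1) for compact models.

Conditions of this type underlie the theorems of Kiefer and Wolfowitz [12], Bahadur [2] and Huber [9], the one-sided bracketing of Dudley [4], and recent extensions such as [16]. Hoffmann-Jørgensen [7] compactified the model in the pointwise topology. Peskir [15] used convergence in a control measure instead, where compactness is easier to verify, and then had to assume a form of (3) as a separate condition on the oscillation over small balls. This raises the question whether the oscillation condition belongs to the method or to consistency itself.

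The necessary and sufficient conditions of Perlman [14], Hoffmann-Jørgensen [8], and Vapnik and Chervonenkis [21] involve samples of unbounded size. So does Talagrand's characterization of Glivenko–Cantelli classes [19]. Van Handel [20] proved that finite bracketing is necessary for a bounded separable class which is Glivenko–Cantelli under *every* law. We shall obtain conditions on one observation while sampling only from the model.

The apparent loss in (5) is that each observation may choose its own parameter. Our main point is that, at most parameters, continuity in measure removes this loss. A very small move of $\theta$, determined by one observation, raises the density of that observation to the envelope. The other observations are independent of it, so their densities hardly change. Moves on ever smaller scales then treat the whole sample.

To specify the parameters concerned, put $\varphi(x)=x/(1+x)$ on $[0,\infty]$ and:
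$$m_T(\theta)=\int\varphi(\bar f_T(s,\theta))\,\nu(ds).\tag{6}$$
This function is upper semicontinuous by Fatou's lemma. Its points of continuity, which we call the *steady points* of $T$, therefore form a dense $G_\delta$ subset of $T$. They do not depend on $\theta_0$.

Theorem 4 below shows that Wald's local bound is exact at steady points with a dominated neighbourhood. Under the divergence assumptions given in the abstract, three converses follow. Theorem 5 concerns consistency at one parameter, Theorem 6 at a dense set of parameters, and Theorem 7 at almost every parameter. The last is a counterpart for posterior modes of Doob's theorem [3].

Oscillation functions in the topology of convergence in probability go back to Itô and Nisio [10] for Gaussian processes. For families of translates, related automatic regularity was found by Talagrand [18] and Simon [17]. The use of countable unions of rectangles as open sets comes from [1] and [6], and is the basis of virtual continuity [22].

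Two elementary facts will be used repeatedly. First, for $V\subset\Theta$ and a countable dense set $D\subset V$ put:
$$\beta(V)=\limsup_{n\to\infty}\frac1n\log L_n(D).\tag{7}$$
This is a.s. constant by the Hewitt–Savage law. If $\theta\in\operatorname{cl}D$, then $f(\cdot,\theta)$ is an a.e. limit of densities indexed by $D$, so $L_n(\theta)\le L_n(D)$ a.s. Hence $\beta(V)$ depends neither on $D$ nor on the version, it increases with $V$, and $\beta(V)=\beta(\operatorname{cl}V)$. If (1) holds for any version, then $\beta(\{\theta\in B\mid\rho(\theta,\theta_0)\ge\varepsilon\})<0$.

Second, we have the following exhaustion principle:

(8) Let $T$ be closed and let $\mathcal C$ be a family of sets. If every non-empty closed subset of $T$ has a non-empty relatively open subset in $\mathcal C$, then countably many members of $\mathcal C$ cover $T$.

Indeed, by Lindelöf's theorem there is a largest relatively open $O\subset T$ admitting such a cover. If $O\ne T$, the hypothesis applied to $T\setminus O$ enlarges it.

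## 2. Converse consistency theorems

We begin with three lemmas. The first uses only continuity in measure, and not the fact that the functions are densities.

**Lemma 1.**

*Let $\theta_*$ be a steady point of a closed set $T$, let $V$ be an open neighbourhood of $\theta_*$ in $T$, and let $D$ be countable and dense in $V$. Then for every $n$ and $\nu^n$-almost every $(s_1,\dots,s_n)$, the vector $(\bar f_T(s_i,\theta_*))_{i\le n}$ lies in the closure in $[0,\infty]^n$ of*
$$\{(f(s_i,\theta))_{i\le n}\mid\theta\in D\}.$$

**Proof.** Put $a=\varphi\circ f$ and $\bar a=\varphi\circ\bar f_T$, and let $\|\cdot\|$ be the norm of $L^1(\nu)$. As $\theta\to\theta_*$ in $T$, the positive part of $\bar a(\cdot,\theta)-\bar a(\cdot,\theta_*)$ tends to zero pointwise, hence in norm. The integral of this difference tends to zero because $\theta_*$ is steady. Thus:
$$\|\bar a(\cdot,\theta)-\bar a(\cdot,\theta_*)\|\to0 .\tag{1}$$
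Given $\varepsilon>0$, choose an open neighbourhood $W\subset V$ of $\theta_*$ on which this norm is less than $\varepsilon$. Regard $s_1,s_2,\dots$ as independent with law $\nu$. We construct measurable maps $\tau_k=\tau_k(s_1,\dots,s_k)$ into $D\cap W$ satisfying:
$$E|a(s_i,\tau_k)-\bar a(s_i,\theta_*)|<\varepsilon\quad\text{for all }i\le k.\tag{2}$$

Let $\tau_0$ be any point of $D\cap W$, and suppose that $\tau_k$ is given. Enumerate $D$. For $t\in D\cap W$ and $l\ge1$, let $\sigma_{l,t}(s)$ be the first $\theta\in D\cap W\cap b(t,1/l)$ with
$$|a(s,\theta)-\bar a(s,t)|<1/l .$$
Such a point exists for almost every $s$, because $\bar a(s,t)$ is the limit of the suprema of $a(s,\cdot)$ over $D\cap b(t,r)$. On the remaining null set put $\sigma_{l,t}=t$. Define $\tau^l=\sigma_{l,\tau_k}(s_{k+1})$.

Since $\tau_k$ is independent of $s_{k+1}$, we have
$$E|a(s_{k+1},\tau^l)-\bar a(s_{k+1},\theta_*)|\le\frac1l+\sum_tP\{\tau_k=t\}\,\|\bar a(\cdot,t)-\bar a(\cdot,\theta_*)\| ,$$
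and the right side is less than $\varepsilon$ for large $l$. For $i\le k$ we have
$$E|a(s_i,\tau^l)-a(s_i,\tau_k)|=\sum_tE\Big(1_{\{\tau_k=t\}}\,\big|a(s_i,\sigma_{l,t}(s_{k+1}))-a(s_i,t)\big|\Big).$$
The term indexed by $t$ is at most $P\{\tau_k=t\}$. Dropping the indicator and integrating first in $s_i$, we see that it is also at most
$$\sup_{\theta\in b(t,1/l)}\|a(\cdot,\theta)-a(\cdot,t)\| ,$$
which tends to zero by continuity in measure. The sum therefore tends to zero by dominated convergence. The inequalities in (2) are strict, so $\tau_{k+1}=\tau^l$ will do for large $l$.

By (2) with $k=n$, the expected distance from the vector to the set in the statement, for the metric $\sum_i|\varphi(x_i)-\varphi(y_i)|$, is at most $n\varepsilon$. Since $\varepsilon$ is arbitrary, the distance vanishes a.s. □

By (1) in this proof, the steady points are exactly the points at which $\theta\mapsto\bar f_T(\cdot,\theta)$ is continuous in measure.

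**Lemma 2.**

*If $C=\sup_{\theta\in V}KL(\theta_0,\theta)<\infty$ and $\beta(V)\le0$, then $V$ is dominated under $\theta_0$.*

**Proof.** Suppose not, and represent $f_V$ as the supremum over a countable dense set $D\subset V$. The events
$$A_n=\{\log(f_V/f_0)(X_n)>(2C+3)n\}$$
are independent, and $\sum P(A_n)=\infty$. Choose $\sigma_n\in D$, measurably in $X_n$, so that $\log(f(X_n,\sigma_n)/f_0(X_n))>(2C+3)n$ on $A_n$.

For $\theta\in V$ the positive part of $\log(f(\cdot,\theta)/f_0)$ has $\pi_{\theta_0}$-integral at most $1$. Its negative part thus has integral at most $C+1$. By Markov's inequality the event
$$B_n=\Big\{\sum_{i<n}\log\frac{f(X_i,\sigma_n)}{f_0(X_i)}\ge-2(C+1)n\Big\}$$
has conditional probability at least $1/2$ given $X_n$. So $E_n=A_n\cap B_n$ satisfies $P(E_n)\ge P(A_n)/2$, and for $m\ne n$:
$$P(E_m\cap E_n)\le P(A_m)P(A_n)\le4P(E_m)P(E_n).$$
By the Kochen–Stone lemma [13], infinitely many $E_n$ occur with probability at least $1/4$. On $E_n$ we have $\log L_n(D)\ge n$. Hence $\beta(V)\ge1$, a contradiction. □

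The next lemma makes all points steady at the cost of a set of small prior mass.

**Lemma 3.**

*Let $\lambda$ be a Borel probability measure on $\Theta$. There is a measurable function $u:S\times\Theta\to[0,\infty]$ with the following properties:*

(1) *For every Borel set $B_0$ and $\varepsilon>0$ there is a compact $K\subset B_0$ with $\lambda(B_0\setminus K)<\varepsilon$ such that every $\theta\in K$ is steady in $K$ and satisfies $\bar f_K(\cdot,\theta)=u(\cdot,\theta)$ a.e.*

(2) *We have $u=f$ almost everywhere for $\nu\otimes\lambda$ if and only if each set $\{f<t\}$, $t>0$, differs by a null set from a countable union of measurable rectangles.*

**Proof.** For rational $t>0$ let $\mathcal R_t$ be the family of measurable rectangles on which $f<t$ almost everywhere. Select countably many of them whose union $R_t$ has maximal measure. Every member of $\mathcal R_t$ is then contained in $R_t$ up to a null set. Put
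$$u(s,\theta)=\inf\{t\mid(s,\theta)\in R_t\}.$$
Then $f\le u$ a.e. The set $\{u<t\}=\bigcup_{t'<t}R_{t'}$ is a countable union of rectangles, which gives one half of (2). Conversely, the condition in (2) implies that $R_t=\{f<t\}$ up to a null set for every rational $t$, so that $u=f$ a.e.

Joint measurability involves only countably many sets of $\mathcal A$. Hence $\theta\mapsto\varphi(u(\cdot,\theta))$ is a Borel map into a separable subspace of $L^1(\nu)$. The theorems of Fubini and Lusin give a compact $K\subset B_0$ with $\lambda(B_0\setminus K)<\varepsilon$ such that:

(i) $f(\cdot,\theta)\le u(\cdot,\theta)$ a.e. for every $\theta\in K$;

(ii) $\theta\mapsto u(\cdot,\theta)$ is continuous in measure on $K$;

(iii) $B\cap K$ is open in $K$ for each of the countably many selected rectangles $A\times B$.

Replacing $K$ by the support of $\lambda|_K$, we may assume that its non-empty open subsets have positive measure.

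Let $A\times B$ be selected at level $t$, and let $\theta\in B\cap K$. By (i) we have $f_{B\cap K}\le t$ a.e. on $A$. By (iii) the same holds for $\bar f_K(\cdot,\theta)$. Thus $\bar f_K(\cdot,\theta)\le u(\cdot,\theta)$ a.e. for every $\theta\in K$.

Conversely, let $V$ be open in $K$. Fubini's theorem shows that $\{f_V<t\}\times V\in\mathcal R_t$, so $u\le t$ almost everywhere on this rectangle. Consequently $u(\cdot,\theta)\le f_V$ a.e. for $\lambda$-almost all $\theta\in V$. These points are dense in $V$, and (ii) extends the inequality to all of $V$. Hence $u(\cdot,\theta)\le\bar f_K(\cdot,\theta)$ a.e. for every $\theta\in K$. Steadiness now follows from (ii). □

**Theorem 4.**

*Let $T\subset\Theta$ be closed and non-empty.*

(1) *Let $\theta$ be steady in $T$, and let $V$ be a neighbourhood of $\theta$ in $T$. For every version, almost surely for all $n$:*
$$L_n(V)\ge\prod_{i=1}^n\frac{\bar f_T(X_i,\theta)}{f_0(X_i)} .$$
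*Moreover $\beta(V)\ge J(\bar f_T(\cdot,\theta))$ whenever the integral exists in $[-\infty,\infty]$.*

(2) *If in addition $\theta$ has a dominated neighbourhood in $T$ and the version is reduced on $T$, then*
$$\lim_{r\downarrow0}\ \limsup_{n\to\infty}\frac1n\log L_n(T\cap b(\theta,r))=J(\bar f_T(\cdot,\theta))\quad\text{a.s.,}$$
*and the same holds with $\liminf$.*

(3) *Suppose that $T$ is compact and dominated, that all its points are steady, and that the version is reduced on $T$. Then*
$$\frac1n\log L_n(T)\to\max_{\theta\in T}J(\bar f_T(\cdot,\theta))\quad\text{a.s.}$$
*Almost surely, every accumulation point of a sequence $\hat\theta_n\in T$ with $L_n(\hat\theta_n)\ge e^{-o(n)}L_n(T)$ attains this maximum.*

**Proof.** We may take $V$ open. The product is lower semicontinuous on $[0,\infty]^n$, and $\pi_{\theta_0}\ll\nu$. Lemma 1 therefore gives the inequality in (1), even with a countable dense subset in place of $V$. The law of large numbers bounds the lower limit of the normalized logarithms from below by $J(\bar f_T(\cdot,\theta))$. This proves (1) and the lower bound in (2).

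For a reduced version, almost surely every dominated $V\in\mathcal V$ satisfies $\limsup n^{-1}\log L_n(V)\le J(f_V)$. Monotone convergence as $V$ shrinks to $\theta$ gives the upper bound in (2).

In (3), the function $J(\bar f_T(\cdot,\theta))$ is upper semicontinuous by Fatou's lemma, so it has a maximum. Convergence follows from the lower bound just proved and (1.5). A point which is not a maximizer has a neighbourhood $V\in\mathcal V$ with $J(f_V)$ below the maximum, and $\hat\theta_n\notin V$ eventually. □

The left side in (2) is the upper information function of [8] and [15], centred at the truth. By Lemma 3, statement (3) applies, for every prior, to compact submodels of prior mass arbitrarily close to one whenever $\Theta$ is dominated.

Statement (1) needs no domination. Take $T=\Theta$ and a steady point $\theta=\theta_0$. Then the log-likelihood ratio statistic grows at least linearly unless $\bar f(\cdot,\theta_0)=f_0$ holds $\pi_{\theta_0}$-a.e. Thus the validity of Wilks's theorem at all parameters already forces this equality on a dense $G_\delta$ set.

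We now turn to the converses. Wald's argument covers the alternatives by finitely many sets $V$ with $J(f_V)<0$. The first converse shows that countably many such sets must exist.

**Theorem 5.**

*Fix $\theta_0$. Suppose that every $\theta\ne\theta_0$ either satisfies $KL(\theta_0,\theta)<\infty$ or has a dominated neighbourhood. Then the following are equivalent:*

(1) *For some version and some Borel function $p:\Theta\to[0,\infty)$, the model is consistent at $\theta_0$ with penalty $p$.*

(2) *For every $\varepsilon>0$ there is $\delta>0$ such that $\{\theta\mid\rho(\theta,\theta_0)\ge\varepsilon\}$ is covered by countably many dominated sets $V$ with $J(f_V)\le-\delta$.*

*In particular (2) holds whenever the model is consistent at $\theta_0$.*

**Proof.** Assume (1). For $k\ge1$ let $T_k$ be the closure of $\{p\le k,\ \rho(\cdot,\theta_0)\ge\varepsilon\}$. Each constant $\beta(T_k)$ is a.s. at most the penalized upper limit in (1.1). Hence there is $\delta>0$ with $\beta(T_k)<-\delta$ for all $k$. We apply (1.8) to each $T_k$.

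Let $T\subset T_k$ be closed and non-empty. We claim that $T$ has a non-empty relatively open dominated subset $W$. This is clear if some point of $T$ has a dominated neighbourhood. Otherwise $KL(\theta_0,\cdot)$ is finite and lower semicontinuous on $T$. By Baire's theorem it is bounded on some non-empty relatively open $W$, and Lemma 2 applies.

Choose a steady point $\theta$ of $T$ in $W$. Theorem 4 gives
$$J(\bar f_T(\cdot,\theta))\le\beta(T_k)<-\delta .$$
By monotone convergence, some relatively open neighbourhood $V\subset W$ of $\theta$ satisfies $J(f_V)<-\delta$. Thus (1.8) yields (2).

Assume (2). For $\varepsilon=1/m$ take $\delta_m$ and a cover $V_{m,1},V_{m,2},\dots$. We may take these sets closed, since $f_V=f_{\operatorname{cl}V}$. By the law of large numbers,
$$Z_{m,j}=\sup_{n\ge1}\Big(\sum_{i=1}^n\log\frac{f_{V_{m,j}}(X_i)}{f_0(X_i)}+\frac{n\delta_m}2\Big)<\infty\quad\text{a.s.}$$
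Choose $c_{m,j}\ge0$ with $P\{Z_{m,j}>c_{m,j}\}\le2^{-j}$. The Borel–Cantelli lemma gives $Y_m=\sup_j(Z_{m,j}-c_{m,j})<\infty$ a.s.

For $\theta\ne\theta_0$, take the least $m$ with $\rho(\theta,\theta_0)\ge1/m$, and then the least $j$ with $\theta\in V_{m,j}$. Put $p(\theta)=c_{m,j}$, and replace $f(\cdot,\theta)$ by its minimum with $f_{V_{m,j}}$. Put $p(\theta_0)=0$. Then
$$\log L_n(\theta)-p(\theta)\le Y_m-n\delta_m/2 .$$
Only finitely many $m$ occur outside a Hellinger ball about $\theta_0$, so (1) follows. □

The penalty just constructed depends on $\theta_0$. A single penalty for almost all $\theta_0$ is treated in Theorem 7. First we show that varying the truth forces the oscillation condition of [15] itself.

**Theorem 6.**

*Suppose that $KL$ is finite and separately continuous on $\Theta\times\Theta$. Suppose that, for some version, the model is consistent at every point of a dense set $\Theta_1$. Then:*

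(1) *The equality $\bar f(\cdot,\theta)=f(\cdot,\theta)$ a.e. holds exactly on the dense $G_\delta$ set $G$ of steady points.*

(2) *There is a version which, for every $s\in S$, is upper semicontinuous in $\theta$ at every point of $G$.*

(3) *For every $\theta_0\in\Theta_1$, each $\theta\ne\theta_0$ has a neighbourhood dominated under $\theta_0$.*

**Proof.** Let $\theta_0\in\Theta_1$ and $\theta\ne\theta_0$. A small neighbourhood $V$ of $\theta$ lies at positive Hellinger distance from $\theta_0$, so $\beta(V)\le0$. We may also assume that $KL(\theta_0,\cdot)$ is bounded on $V$. Lemma 2 gives (3).

Let $\theta$ be steady. The equality in (1) is trivial if $\theta$ is isolated. Otherwise choose $\theta_k\in\Theta_1\setminus\{\theta\}$ converging to $\theta$. Since $KL$ is finite, all laws of the model are equivalent. Thus all the densities, and with them $\bar f(\cdot,\theta)$, vanish a.e. outside $S_0=\{f(\cdot,\theta)>0\}$. On $S_0$ put
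$$w=\log\frac{\bar f(\cdot,\theta)}{f(\cdot,\theta)}\ge0 .$$
Apply (1) of Theorem 4 with $\theta_k$ as the truth and with a neighbourhood $V$ as above. This gives
$$\int_{S_0}w\,f(\cdot,\theta_k)\,d\mu-KL(\theta_k,\theta)\le0 .$$
Now $KL(\theta_k,\theta)\to0$, and $f(\cdot,\theta_k)\to f(\cdot,\theta)$ a.e. along a subsequence. Fatou's lemma yields $\int w\,d\pi_\theta=0$. Hence $w=0$ a.e. on $S_0$.

Conversely, $m_\Theta$ is upper semicontinuous and is bounded below by the continuous function $\int\varphi(f(\cdot,\theta))\,d\nu$. It is continuous wherever the two agree. This proves (1).

For (2), take $\bar f$ on $S\times G$ and $\min(f,\bar f)$ elsewhere. □

Only $\beta\le0$ was used. Theorem 6 therefore also holds under Wald's original formulation of consistency, in which the supremum in (1.1) merely tends to zero a.s.

Let $\lambda$ be a Borel probability measure on $\Theta$. We say that a property holds *on large sets* if for every $\varepsilon>0$ it holds for some compact $K$ with $\lambda(K)>1-\varepsilon$. We call $K$ *locally dominated* if, for all distinct $\theta_0,\theta\in K$, the point $\theta$ has a neighbourhood in $K$ dominated under $\theta_0$.

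**Theorem 7.**

*Suppose that, on large sets $K$, the function $KL$ is finite and separately continuous on $K\times K$. Then the following are equivalent:*

(1) *There are a version and a Borel penalty $p$, finite $\lambda$-a.e., such that the model is consistent with penalty $p$ at $\lambda$-almost every $\theta_0$.*

(2) *On large sets $K$, there is a version for which $K$ is consistent at each of its points.*

(3) *On large sets $K$, the set $K$ is locally dominated and satisfies (1.3) at each of its points.*

(4) *Local domination holds on large sets, and every set $\{(s,\theta)\mid f(s,\theta)<t\}$, $t>0$, differs by a $\nu\otimes\lambda$-null set from a countable union of measurable rectangles.*

*If $\mu$ is finite and each $f(\cdot,\theta)$ is essentially bounded with $\log f(\cdot,\theta)\in L^1(\mu)$, then the hypothesis on $KL$ and local domination on large sets both hold automatically.*

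**Proof.** (1)⇒(2). Take $K$ inside $\{p\le c\}$, with $c$ large, and outside the exceptional null set. A bounded penalty does not affect (1.1).

(2)⇒(4). Intersect a set given by (2) with one on which the hypothesis on $KL$ holds, and apply Lemma 3 to the intersection. We obtain compact sets $K$, of mass arbitrarily close to one, to which Theorem 6 applies and all of whose points are steady. They are locally dominated, and
$$u(\cdot,\theta)=\bar f_K(\cdot,\theta)=f(\cdot,\theta)\quad\text{a.e.}$$
for every $\theta\in K$. Thus $u=f$ almost everywhere, and (2) of Lemma 3 gives the rectangle condition.

(4)⇒(3). By Lemma 3 the Borel set $\{\theta\mid u(\cdot,\theta)=f(\cdot,\theta)\text{ a.e.}\}$ has full measure. Apply (1) of that lemma to its intersection with a large locally dominated set.

(3)⇒(1). The properties in (3) pass to compact subsets. Choose compact sets $C_l$ having them, with $\lambda(C_l)>1-2^{-l}$, and put $K_j=\bigcap_{l\ge j}C_l$. These sets increase to a set of full measure. On their union use the version
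$$\inf\{\bar f_{K_j}(s,\theta)\mid j\ge1,\ \theta\in K_j\},$$
which is reduced on every $K_j$. Let $Q$ be the joint law of $(\theta_0,X_1,X_2,\dots)$ when $\theta_0$ has law $\lambda$, and put
$$Z_j=\sup\Big\{\log L_n(\theta)+\frac n{2m^2}\ \Big|\ n\ge1,\ 1\le m\le j,\ \theta\in K_j,\ \rho(\theta,\theta_0)\ge\frac1m\Big\}.$$
By the projection theorem $Z_j$ is measurable for the completion of $Q$. By (1.5) and $KL\ge\rho^2$, we have $Z_j<\infty$ almost surely on $\{\theta_0\in K_j\}$. Choose $c_j\ge0$ with
$$Q\{\theta_0\in K_j,\ Z_j>c_j\}\le2^{-j}.$$
Put $p=c_j$ on $K_j\setminus K_{j-1}$, where $K_0=\emptyset$, and put $p=\infty$ outside $\bigcup_jK_j$.

By the Borel–Cantelli lemma and Fubini's theorem, for almost every $\theta_0$ there is a.s. an index $j_0$ with $Z_j\le c_j$ for all $j\ge j_0$. Given $m$, put $l=\max(m,j_0)$. Considering $\theta\in K_l$ and $\theta\in K_j\setminus K_{j-1}$ with $j>l$ separately, we find
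$$e^{-p(\theta)}L_n(\theta)\le\exp\Big(c_l-\frac n{2m^2}\Big)$$
for all $n$ and all $\theta$ with $\rho(\theta,\theta_0)\ge1/m$. This proves (1).

For the last assertion, Lusin's theorem gives large sets $K$ on which the densities have a common essential bound $M$ and $\theta\mapsto\log f(\cdot,\theta)$ is continuous in $L^1(\mu)$. Then $\int f(\cdot,\theta_0)\log f(\cdot,\theta)\,d\mu$ is finite and jointly continuous on $K\times K$, and so is $KL$. Finally $\int f_0\log^+(M/f_0)\,d\mu\le M\mu(S)$, so $K$ is dominated. □

The function $e^{-p}L_n$ is proportional to the posterior density relative to $e^p\,d\lambda$, so (1) is a statement about posterior modes. Doob's theorem gives consistency of the posterior distribution almost everywhere from identifiability alone. Theorem 7 identifies what more is needed for the modes.

On the sets in (3), the compactness and identification conditions of [15] hold automatically. Its remaining hypotheses are those in (3), apart from finite entropy and domination at the true point, neither of which (1.1) requires. So, under the hypothesis on $KL$, a control measure with the properties sought in [15] exists on large sets whenever consistency holds on large sets.

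## 3. Consequences and examples

Symmetry removes the exceptional set in Theorem 6. Call the model a *transitive transformation model* if a group acts on $S$ by measurable bijections preserving the $\mu$-null sets, acts transitively on $\Theta$ by homeomorphisms, and satisfies $\pi_{g\theta}=\pi_\theta\circ g^{-1}$.

**Corollary 8.**

*In a transitive transformation model every point is steady. Suppose also that $KL$ is finite and separately continuous. If some version is consistent at every point, then (1.3) holds everywhere on $\Theta$, and each $\theta\ne\theta_0$ has a neighbourhood dominated under $\theta_0$. For compact $\Theta$ these two conditions, required for all $\theta_0$, are also sufficient.*

**Proof.** The map
$$\xi\mapsto(\xi\circ g^{-1})\,\frac{d(\mu\circ g^{-1})}{d\mu}$$
preserves lattice suprema and convergence in measure. It takes $f(\cdot,\theta)$ to $f(\cdot,g\theta)$, and hence $\bar f(\cdot,\theta)$ to $\bar f(\cdot,g\theta)$. By the remark after Lemma 1, the set of steady points is invariant. Being non-empty, it equals $\Theta$. The rest follows from Theorem 6 and (1.5). □

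**Corollary 9.**

*Let $q$ be a density on $\mathbf R^k$ or on a torus, with distinct translates and $\int q|\log q|<\infty$. On $\mathbf R^k$ suppose that $q$ tends to zero at infinity. Suppose that $KL(0,\theta)$ is finite and continuous for the location model $q(s-\theta)$. Then some version of this model is consistent at every point if and only if $q$ equals a bounded upper semicontinuous function almost everywhere.*

**Proof.** Let $q^*(x)$ be the limit of the essential suprema of $q$ over balls shrinking to $x$. It is the least upper semicontinuous function exceeding $q$ a.e. For open $V$, the essential supremum of $q$ over $s-V$ is at least $q^*(s-\theta)$ for each $\theta\in V$. By Fubini's theorem it is at most $f_V(s)$ a.e. We may therefore use it to represent $f_V$, and then $\bar f(s,\theta)=q^*(s-\theta)$.

Assume consistency. Corollary 8 gives $q=q^*$ a.e. If $q$ were not essentially bounded, there would be $x_0$ with $q^*(x_0)=\infty$. Then $f_V=\infty$ on $x_0+V$ for every open $V$. All translates of $\pi_0$ are equivalent, so $q>0$ a.e. No non-empty open set would be dominated, contrary to Corollary 8.

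Conversely, the stated condition makes $q^*(s-\theta)$ a bounded reduced version satisfying (1.3). The entropy assumption gives domination, so (1.5) applies on compact sets. On $\mathbf R^k$ we also have $J(f_{\{|\theta|>R\}})\to-\infty$ as $R\to\infty$ by monotone convergence. The law of large numbers then disposes of the remaining parameters. □

The Blum–DeHardt theorem says that a class covered by finitely many $\varepsilon$-brackets for each $\varepsilon$ is Glivenko–Cantelli, see [5]. Lemma 1 gives the following converse for a single law.

**Corollary 10.**

*Let $\nu$ be any probability measure, and let $\mathcal F$ be a $\nu$-Glivenko–Cantelli class which is separable in $L^1(\nu)$ and has an integrable envelope. For every $\varepsilon>0$ there are countably many pairs $l_j\le u_j$ in $L^1(\nu)$ with $\int(u_j-l_j)\,d\nu<\varepsilon$ such that each $\xi\in\mathcal F$ satisfies $l_j\le\xi\le u_j$ a.e. for some $j$.*

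**Proof.** Let $\Theta$ be the closure of $\mathcal F$ in $L^1(\nu)$. Its members are limits, both a.e. and in mean, of sequences in $\mathcal F$. Hence its countable subsets are Glivenko–Cantelli.

Let $T\subset\Theta$ be closed and non-empty. By Baire's theorem some $\xi_*\in T$ is steady for both families $e^{\xi}$ and $e^{-\xi}$. Let $u_r$ and $l_r$ be the lattice supremum and infimum of $T\cap b(\xi_*,r)$, and let $u$ and $l$ be their limits as $r\downarrow0$. For a countable dense subset $D$ of this ball and independent $X_i$ with law $\nu$, Lemma 1 gives
$$\sup_{\xi\in D}\frac1n\sum_{i=1}^n\xi(X_i)\ge\frac1n\sum_{i=1}^nu(X_i)\quad\text{a.s.}$$
Letting $n\to\infty$, we get $\int\xi_*\,d\nu+r\ge\int u\,d\nu$ for every $r>0$. Thus $u=\xi_*$ a.e., and likewise $l=\xi_*$ a.e. By dominated convergence $\int(u_r-l_r)\,d\nu<\varepsilon$ for small $r$. Now apply (1.8). □

We close with examples which mark the limits of the results.

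**Example 1. (Upper and lower semicontinuity)** Let $C$ be a closed nowhere dense subset of the circle, of positive measure and with no rotational symmetry. By Corollary 9, the location model with density proportional to $1+1_C$ is consistent.

Now take $q=c(2-1_C)$, so that $q^*=2c$. In any countable cover of an arc, some set $V$ is somewhere dense. For this set $f_V=2c$ and $J(f_V)>0$. By Theorem 5, no version and no finite penalty give consistency at any point. Yet this model is compact in measure, identifiable, and bounded away from zero and infinity.

**Example 2. (The exceptional set in Theorem 6)** Every meagre $F_\sigma$ subset of $\Theta=[0,1]$ can occur. Write a non-empty such set as $E=\bigcup_kE_k$, with each $E_k$ non-empty, closed and nowhere dense, and put $r_k(\theta)=d(\theta,E_k)$. For $r>0$ let $A(r)$ be the arc $[1/r,\,1/r+r]$ modulo one, and let $A(0)=\emptyset$.

Observe a label $k\ge1$ with probability $2^{-k}$, together with a point of the circle having density
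$$\frac{1+1_{A(r_k(\theta))}}{1+r_k(\theta)} .$$
Observe also an independent Bernoulli variable with mean $(1+\theta)/3$. The log-densities are uniformly bounded and continuous in measure, so $KL$ is continuous. They obey the uniform law of large numbers, because arcs do and large labels have small probability. Hence the model is consistent everywhere.

For $\theta\notin E$ the likelihood is continuous at $\theta$ for almost every observation. For $\theta\in E_k$, the function $r_k$ takes all small positive values in every neighbourhood of $\theta$. The interiors of the corresponding arcs cover the circle, so $\bar f=2f$ on the label $k$. Thus (1.3) fails exactly on $E$, which may have full Lebesgue measure. This also shows why Theorem 7 uses envelopes relative to submodels.

**Example 3. (Finite covers are not necessary)** Let $\mu$ be a probability measure, and let $A_2,A_3,\dots$ be independent with $\mu(A_j)=1/j$. Let $g\ne1$ be a density independent of these sets and bounded away from zero and infinity. Consider the compact model consisting of $f_0=1$, $g$, and the densities $g(1+c1_{A_j})/(1+c/j)$.

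Under $f_0$, the probability that some $A_j$ with $j\ge j_0$ contains at least $\varepsilon n$ observations is at most $2^n\sum_{j\ge j_0}j^{-\varepsilon n}$. This is exponentially small for large $j_0$. So the sets $A_j$ form a Glivenko–Cantelli class, and the model is consistent at $f_0$.

In any finite cover of the alternatives, one set $V$ contains indices with $\sum1/j=\infty$. The Borel–Cantelli lemma gives $f_V\ge(1+c)g$ a.e., so $J(f_V)>0$ when $c$ is large. Thus "countably many" cannot be replaced by "finitely many" in the last assertion of Theorem 5.

**Example 4. (The hypotheses of Theorem 6)** Some assumption on $KL$ is needed. Let $C\subset[0,1]$ be closed, nowhere dense and of positive measure, and let $q$ be proportional to $2-1_C$ on $[0,1]$ and zero elsewhere. Its location model on $\mathbf R$ is consistent because of the supports, while (1.3) fails everywhere.

The notion of consistency also matters. On the circle, multiply the inconsistent model of Example 1 by an independent von Mises location model with the same parameter. The first factor of the likelihood equals its maximum $(2c)^n$ on a dense open set. Any estimator within a fixed factor of the supremum of the full likelihood is therefore within that factor of the von Mises maximum, and it converges to the truth. Again (1.3) fails everywhere. So convergence of such estimators alone does not force semicontinuity, and their limits are described by Theorem 4.

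## REFERENCES

[1] ARVESON, W. (1974). Operator algebras and invariant subspaces. *Ann. of Math.* 100 (433-532).

[2] BAHADUR, R. R. (1967). Rates of convergence of estimates and test statistics. *Ann. Math. Statist.* 38 (303-324).

[3] DOOB, J. L. (1949). Application of the theory of martingales. *Le Calcul des Probabilités et ses Applications, Colloq. Internat. CNRS* 13 (23-27).

[4] DUDLEY, R. M. (1998). Consistency of M-estimators and one-sided bracketing. *High Dimensional Probability, Progr. Probab.* 43 (33-58).

[5] DUDLEY, R. M. (1999). *Uniform Central Limit Theorems.* Cambridge Univ. Press.

[6] ERDOS, J. A., KATAVOLOS, A. *and* SHULMAN, V. S. (1998). Rank one subspaces of bimodules over maximal abelian selfadjoint algebras. *J. Funct. Anal.* 157 (554-587).

[7] HOFFMANN-JØRGENSEN, J. (1991). Pointwise compact metrizable sets of functions and consistency of statistical models. *Math. Inst. Aarhus, Preprint Ser.* No. 15.

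[8] HOFFMANN-JØRGENSEN, J. (1992). Asymptotic likelihood theory. *Proc. Funct. Anal.* III, *Various Publ. Ser.* No. 40 (5-192).

[9] HUBER, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proc. Fifth Berkeley Symp.* 1 (221-233).

[10] ITÔ, K. *and* NISIO, M. (1968). On the oscillation functions of Gaussian processes. *Math. Scand.* 22 (209-223).

[11] KECHRIS, A. S. (1995). *Classical Descriptive Set Theory.* Springer.

[12] KIEFER, J. *and* WOLFOWITZ, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27 (887-906).

[13] KOCHEN, S. *and* STONE, C. (1964). A note on the Borel–Cantelli lemma. *Illinois J. Math.* 8 (248-251).

[14] PERLMAN, M. D. (1972). On the strong consistency of approximate maximum likelihood estimators. *Proc. Sixth Berkeley Symp.* 1 (263-281).

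[15] PESKIR, G. (1993). Measure compact sets of functions and consistency of statistical models. *Theory Probab. Appl.* 38 (360-367).

[16] REVERBEL, M. *and* SEGERS, J. (2026). Unrestricted conditional maximum likelihood estimation for a Fréchet regression model. arXiv:2609.14607.

[17] SIMON, P. (2017). VC-sets and generic compact domination. *Israel J. Math.* 218 (27-41).

[18] TALAGRAND, M. (1982). Closed convex hull of set of measurable functions, Riemann-measurable functions and measurability of translations. *Ann. Inst. Fourier* 32 (39-69).

[19] TALAGRAND, M. (1987). The Glivenko–Cantelli problem. *Ann. Probab.* 15 (837-870).

[20] VAN HANDEL, R. (2013). The universal Glivenko–Cantelli property. *Probab. Theory Related Fields* 155 (911-934).

[21] VAPNIK, V. N. *and* CHERVONENKIS, A. Ya. (1991). The necessary and sufficient conditions for consistency in the empirical risk minimization method. *Pattern Recognition and Image Analysis* 1 (283-305).

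[22] VERSHIK, A. M., ZATITSKIY, P. B. *and* PETROV, F. V. (2014). Virtual continuity of measurable functions and its applications. *Russian Math. Surveys* 69 (1031-1063).

[23] WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20 (595-601).
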